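# Side Constraints under Two Conservation Laws: Tight Oracle Lower Bounds for Randomized Priority Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a performance measure of a multiclass system satisfies conservation laws, side constraints on that measure, if feasible, can be met by a randomized priority rule found in polynomial time. This covers lower limits on throughput, and it covers upper limits on delay. We determine, up to constant factors, what is possible when one randomized priority rule must meet limits of both kinds and the laws are given by evaluation oracles.

Suppose there are $n$ classes and all limits can be met. Meeting the delay limits while delivering any positive fraction of the required throughput takes exponentially many evaluations. If the delay limits are relaxed by a factor $1+\epsilon$, with $0<\epsilon\le n/\log n$, the best fraction that polynomially many evaluations can guarantee is $\Theta(\epsilon(\log n/n)^2)$. The corresponding factor is $\Theta(n/\log n)$ for two delay laws, and the threshold for a fixed number $k$ of throughput laws is $1/k$. Deterministic algorithms attain all three bounds.

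For a single throughput law, we show that forbidding randomization reduces the approximability of the side-constrained linear objective to $\Theta(\log n/n)$. Finally, choosing one randomized priority rule for an M/M/1 queue, with delay limits at normal load and one throughput limit in overload, is weakly NP-hard.

## 1 Introduction

In a multiclass queue that satisfies strong conservation laws, the achievable performance vectors form the base of a polymatroid, whose vertices are attained by priority rules; refer to Edmonds [3] and Shanthikumar and Yao [17]. Lu and Yao [14] study linear optimization over this polytope under *side constraints*. Their optimal policy ranks groups of classes by priority and randomizes inside each group. They treat two versions: lower limits on throughput, governed by a submodular function, and upper limits on delay, governed by a supermodular function.

A service agreement may well contain limits of both kinds. For instance, one priority scheme may have to keep delays short under normal traffic and protect throughput in overload. Each measure has its own conservation laws, and each set of limits is tractable by itself. It is natural to ask whether the two versions can be combined, at least approximately. It is also natural to ask whether the randomization can be dispensed with.

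In this paper we answer both questions for laws given by evaluation oracles. The main result concerns one throughput law and one delay law. Suppose some randomized priority rule meets all the limits, and an algorithm may exceed the delay limits by a factor $1+\epsilon$. For every integer $1\le r<n/8$, we show that guaranteeing more than the fraction

$$\min\{72\,\epsilon\,(r/n)^2,\ 6r/n\}$$

of the required throughput takes at least $2^r/(3n)$ evaluations. Conversely, what we call the *ceiling algorithm* comes within a constant factor of this fraction, with an effort of $16^r$ times a polynomial. Taking $r$ of order $\log n$ gives the order $\epsilon(\log n/n)^2$ for polynomial effort, when $\epsilon\le n/\log n$. The square arises because an algorithm can be forced both to spend too much delay and to obtain too little throughput in return.

We also settle laws of the same kind. With two or more delay laws, the best factor under polynomial effort is $\Theta(n/\log n)$. With a fixed number $k$ of throughput laws, giving each law a $1/k$ share of the time cannot be improved by any constant, even for matroid rank functions. The same tools show that the throughput problem of [14], restricted to a single priority rule, has approximation threshold $\Theta(\log n/n)$.

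We briefly review related work. Later studies of constrained and min-max scheduling, such as Li and Neely [13] and Hellerstein and Lidbetter [8], use a polymatroid for one performance measure. The hardness results of Papadimitriou and Tsitsiklis [15] and of Shah, Tse and Tsitsiklis [16] concern general networks, with no polymatroid structure assumed.

Closest to our bounds are two other lines of work. Caragiannis and Rathi [1] maximize a sum of decreasing functions of predecessor sets, and prove an $n^{1-\delta}$ inapproximability bound in a query model. Esmer et al. [4] determine the exponential effort needed to approximate, within a constant factor, a minimum-weight member of a monotone family. The former problem has only gains and the latter only costs, whereas our main result couples the two and allows randomization. The threshold $1/k$ is an unconditional oracle counterpart of the approximation resistance of ordering problems, proved by Guruswami et al. [6] under the Unique Games Conjecture. Our oracle lower bounds use the standard method of hiding a random set, as in Svitkina and Fleischer [18].

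The paper is organized as follows. §2 gives the model. In §3 we construct the examples and prove the lower bounds. The ceiling algorithm and the matching upper bounds are in §4. In §5 we return to a single law and remove randomization, and §6 treats the M/M/1 queue.

Throughout, a policy is a randomized priority rule, the same for all laws. Under one law this loses no generality. Under two it can, and we make no claim about other dynamic policies. Also, the hard laws in §3 and §5 are constructed as set functions; only §6 concerns a specific stochastic queue.

## 2 Preliminaries

### 2.1 One Conservation Law

Let $E=\{1,\dots,n\}$ be the set of classes. Write $x(S)=\sum_{i\in S}x_i$ for a vector $x$, and $h(i\mid S)=h(S+i)-h(S)$ for a set function $h$ and $i\notin S$. Monotonicity is always meant in the weak sense. A *rule* is a permutation $\pi$ of $E$, and $P_i(\pi)$ is the set of classes ahead of $i$. A *policy* is a probability distribution $\mu$ on rules.

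**Definition 1.** A *throughput law* is an increasing submodular function $f$ with $f(\emptyset)=0$. A *delay law* is an increasing supermodular function $b$ with $b(\emptyset)=0$. The throughput and the delay of class $i$ under $\pi$ are

$$x_i^\pi=f(i\mid P_i(\pi)),\qquad y_i^\pi=b(i\mid P_i(\pi)).$$

Their expectations under $\mu$ are denoted $x_i^\mu$ and $y_i^\mu$.

These are the functions $f$ and $b$ of [14, 17]. All function values and limits are nonnegative rationals of at most $L$ bits, with $L$ known. "Polynomial" refers to $n$, $L$ and the number of laws. All our oracle examples have $L=O(\log n)$.

We use two classical results, and do not rely on the grouping algorithm of [14].

**Theorem 1.** ([3, 5]) The vectors $x^\mu$ are exactly those with $x(S)\le f(S)$ for all $S$ and $x(E)=f(E)$. The same holds for $y^\mu$ and $b$, with the inequalities reversed. For a single law with limits on its components, one can find in polynomial time a policy that meets the limits, or conclude that none exists.

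**Theorem 2.** (Grötschel, Lovász and Schrijver [5, Chapter 6]) Consider an explicit rational polytope and a family of linear inequalities, each of polynomial bit length. Suppose an oracle returns, for any rational point of the polytope, a member of the family that the point violates. Then, with polynomial effort and polynomially many oracle calls, the ellipsoid method finds a subfamily that has no solution in the polytope.

### 2.2 Several Laws and One Policy

An *instance* is a list of laws on $E$, each with side constraints on some of the classes. These read $x_i^\mu\ge d_i$ for a throughput law and $y_i^\mu\le e_i$ for a delay law. The instance is *feasible* if one policy meets all of them. An algorithm is given the limits, and an *evaluation* returns the value of one law at one set.

**Definition 2.** An *$(\alpha,\beta)$-policy* meets the constraints with every $e_i$ replaced by $\alpha e_i$ and every $d_i$ by $\beta d_i$. An *$(\alpha,\beta)$-algorithm* is a possibly randomized algorithm that, on every instance and with probability at least $2/3$, either returns an $(\alpha,\beta)$-policy or correctly reports infeasibility. If all laws are of one kind, we omit the irrelevant parameter.

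## 3 Side Constraints: Examples and Lower Bounds

The first lemma lets us prescribe the performance of the constrained classes freely, subject only to monotonicity. The other classes supply the required curvature.

**Lemma 3.** Let $Z\subseteq E$. Suppose $h$ vanishes on the subsets of $E-Z$, and $0\le h(i\mid S)\le1$ for all $i\in Z$ and $S\subseteq E-i$. Write $t=|S-Z|$.

(a) If $h(i\mid\cdot)$ is increasing for each $i\in Z$, then $h(S)+nt^2$ is a delay law.

(b) If $h(i\mid\cdot)$ is decreasing for each $i\in Z$, then $h(S)+nt(2n-t)$ is a throughput law.

In both cases the performance of $i\in Z$ under $\pi$ is $h(i\mid P_i(\pi))$.

We call this law the *completion* of $h$.

**Proof.** Adding the members of $S\cap Z$ one at a time shows that $0\le h(S)\le n$. So the first differences of $h$ are at least $-n$, and its second differences lie in $[-2n,2n]$.

Adding a class outside $Z$ raises the extra term by at least $n$. The second difference of that term in two such classes is $2n$ in (a) and $-2n$ in (b). Hence differences that involve only classes outside $Z$ have the required signs. In a difference that involves some $i\in Z$, the extra term cancels, and the sign follows from the hypotheses on $h(i\mid\cdot)$. $\Box$

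**Lemma 4.** Let $I_0$ be a fixed instance and $I$ a random instance with the same explicit data. Suppose each fixed evaluation gives different answers on them with probability at most $p$. If an algorithm makes at most $Q$ evaluations on $I_0$, then its runs on $I_0$ and $I$, with the same random bits, differ with probability at most $Qp$.

In particular, if $I$ is always feasible and $I_0$ has no $(\alpha,\beta)$-policy, then every $(\alpha,\beta)$-algorithm has $Q\ge1/(3p)$.

**Proof.** Fix the random bits. The evaluations made on $I_0$ are then fixed, and the runs coincide unless one of them has a different answer on $I$. Apply the union bound. For the last claim, infeasibility is reported with probability at least $2/3$ on $I_0$ and at most $1/3$ on $I$. $\Box$

### 3.1 Delay and Throughput Together

Fix an integer $r\ge1$ with $n>8r$, and let $N=2r\lfloor (n-1)/(4r)\rfloor$. The floor is at least $2$, so

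$$N\ge4r,\qquad 2N+1\le n\le3N. \tag{1}$$

Choose disjoint sets $A$ and $C$ of $N$ classes each, and one more class $z$.

In the *plain* version, a set $U\subseteq A$ is *light* if $|U|<r$, and a set $T\subseteq C$ is *heavy* if $|T|\ge N/2$.

For the *planted* version, split $A$ uniformly at random into two halves, and $C$ uniformly at random into blocks of size $r$. In addition to the sets above, every subset of a half is now light, and every superset of a block is now heavy. In both versions, subsets of light sets are light and supersets of heavy sets are heavy.

A fixed $U$ with $|U|\ge r$ lies in a half with probability at most $2\cdot2^{-r}$. A fixed $T$ with $|T|<N/2$ contains a block with probability at most $(N/r)2^{-r}$. Thus

$$\Pr[\text{a fixed set has different status in the two versions}]\le n2^{-r}. \tag{2}$$

**Theorem 5.** Let $n>8r$, $\epsilon\ge0$, and

$$\beta>\min\{72\,\epsilon\,(r/n)^2,\ 6r/n\}.$$

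For one throughput law and one delay law, every $(1+\epsilon,\beta)$-algorithm makes at least $2^r/(3n)$ evaluations in the worst case. In particular, a $(1,\beta)$-algorithm makes $2^{\Omega(n)}$ evaluations, however small $\beta=\beta(n)>0$ may be.

**Proof.** In either version, let $f$ be the completion, with $Z=A$, of

$$|S\cap A|\cdot\mathbf 1[z\notin S]\cdot\mathbf 1[C-S\text{ is heavy}].$$

Let $b$ be the completion, with $Z=C+z$, of

$$\mathbf 1[z\in S]\cdot\mathbf 1[S\cap A\text{ is not light}]+
\begin{cases}|S\cap C|,&S\cap A\ne\emptyset,\\ (|S\cap C|-N+r)^+,&S\cap A=\emptyset.\end{cases}$$

The relevant marginals take the values $0$ and $1$, as follows.

- A class $i\in A$ has throughput $1$ exactly when it is ahead of $z$ and the classes of $C$ behind it form a heavy set.
- A class $j\in C$ has delay $1$ exactly when it is behind some class of $A$, or is among the last $r$ classes of $C$.
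- Class $z$ has delay $0$ exactly when the classes of $A$ ahead of it form a light set.

These have the monotonicity that Lemma 3 requires. Impose the side constraints

$$x_i\ge\tfrac12\quad(i\in A),\qquad y_j\le r/N\quad(j\in C),\qquad y_z\le0.$$

The planted instance is feasible. Pick a half $H$ and a block $D$ uniformly at random, and list $C-D$, then $H$, then $z$, then $D$, then the rest. The classes of $H$ have throughput $1$. Among the classes in $C+z$, only those of $D$ are delayed. Averaging gives the constraints.

Now let $\mu$ be a $(1+\epsilon,\beta)$-policy for the plain instance. Since $y^\mu_z=0$, every rule that $\mu$ uses puts fewer than $r$ classes of $A$ ahead of $z$, and so has $x^\pi(A)<r$. Let $\theta$ be the probability that $x^\pi(A)>0$. Then

$$\beta N/2\le x^\mu(A)\le\theta r. \tag{3}$$

Every rule has $y^\pi(C)\ge r$. If $x^\pi(A)>0$, then some class of $A$ is ahead of at least $N/2$ classes of $C$, so $y^\pi(C)\ge N/2$. Hence

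$$r+\theta(N/2-r)\le y^\mu(C)\le(1+\epsilon)r.$$

By (1), $\theta\le\min\{4\epsilon r/N,1\}$. Substituting in (3) and using $N\ge n/3$, we get

$$\beta\le\min\{8\epsilon r^2/N^2,\ 2r/N\}\le\min\{72\epsilon(r/n)^2,\ 6r/n\},$$

contrary to the hypothesis. So the plain instance has no such policy.

Each evaluation depends on the version only through the status of one set. Lemma 4 and (2) now give the bound. For the last claim, take $\epsilon=0$ and $r=\lfloor(n-1)/8\rfloor$. $\Box$

**Remark 1.** The zero limit on class $z$ is not needed for the quadratic bound. Add $n^{-2}\mathbf 1[z\in S]$ to $b$, and set $e_z=n^{-2}$. A $(1+\epsilon,\beta)$-policy may then put a non-light set ahead of $z$, but only with probability at most $\epsilon/n^2$. This adds at most $N\epsilon/n^2$ to the right side of (3). The lower bound therefore holds with all limits positive whenever $\beta>74\epsilon(r/n)^2$.

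### 3.2 Laws of the Same Kind

**Theorem 6.** Let $n>8r$ and $1\le\alpha<n/(6r)$. For two delay laws, every $\alpha$-algorithm makes at least $2^r/(3n)$ evaluations in the worst case.

**Proof.** The first law is $|S\cap C|\cdot\mathbf 1[z\in S]$, with limit $r/N$ on each class of $C$. Under it, a class of $C$ has delay $1$ if it is behind $z$, and $0$ otherwise. The second law is the completion, with $Z=\{z\}$, of

$$\mathbf 1[z\in S]\cdot\mathbf 1[C-S\text{ is not heavy}],$$

with limit $0$ on $z$.

In the planted version, listing $C-D$, $z$, $D$ and the rest, for a random block $D$, meets all limits. In the plain version, the limit on $z$ forces at least $N/2$ classes of $C$ behind $z$. Summing the relaxed limits of the first law gives $\alpha r\ge N/2\ge n/6$, a contradiction. Apply Lemma 4 and (2). $\Box$

**Theorem 7.** Let $k\ge2$ and $\ell\ge3$ be integers with $s=\lfloor n/(k\ell)\rfloor\ge1$, and let

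$$\beta>\frac1k\cdot\frac{\ell-1}{\ell-2}.$$

For $k$ throughput laws, every $\beta$-algorithm makes at least $e^{s/(2\ell^2)}/(3\ell)$ evaluations in the worst case, even if all laws are matroid rank functions. Hence, for fixed $k$ and $\delta>0$, a $(1/k+\delta)$-algorithm makes $2^{\Omega(n)}$ evaluations.

**Proof.** Fix disjoint sets $A_1,\dots,A_k$ of $\ell s$ classes each, with union $A$. Under law $h$, each class of $A_h$ requires throughput $(\ell-2)/\ell$.

In the plain instance, all $k$ laws equal $f_0(S)=\min\{(\ell-1)s,|S\cap A|\}$. They yield the same throughput vector, with total $(\ell-1)s$. A $\beta$-policy would need a total of $\beta k(\ell-2)s$, so none exists.

For the planted instance, split each $A_h$, independently and uniformly, into $\ell$ ordered blocks of size $s$. Arrange the blocks on a circle as $B_1,\dots,B_{k\ell}$, with $B_t\subseteq A_h$ when $t\equiv h\pmod k$. Define the windows $W_t=B_t\cup\dots\cup B_{t+k-1}$, with cyclic indices. The $\ell$ windows with $t\equiv h$ partition $A$, so

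$$f_h(S)=\min\Big\{(\ell-1)s,\ \sum_{t\equiv h}\min\{s,|S\cap W_t|\}\Big\}$$

is the rank function of a truncated partition matroid.

List the blocks in order from $B_1$, and consider law $h$. The blocks before $B_h$ lie in one window, and contribute at most $s$ to the sum. For $0\le j\le\ell-3$, block $B_{h+jk}$ is the first of its window to be listed, and the sum before it is at most $(j+1)s\le(\ell-2)s$. All its classes therefore have throughput $1$. Starting the list at a uniformly random block of $A_1$ thus meets every requirement.

Finally, fix $S$ and $h$, and fix a subset $S'\subseteq S\cap A$ of size $f_0(S)$. We always have $f_h(S)\le f_0(S)$, with equality if $|S'\cap W_t|\le s$ for all $t\equiv h$. The variable $X=|S'\cap W_t|$ is a sum of independent hypergeometric variables, with mean $\nu\le s-s/\ell$. By Hoeffding's comparison with sampling with replacement [9, Theorem 4], it obeys the Chernoff bound

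$$\Pr[X\ge\nu+a]\le\exp\Big(-\frac{a^2}{2(\nu+a/3)}\Big).$$

Taking $a=s/\ell$ gives $\Pr[X>s]\le e^{-s/(2\ell^2)}$. Apply Lemma 4 with $p=\ell e^{-s/(2\ell^2)}$. $\Box$

## 4 The Ceiling Algorithm

To match these bounds, we first solve a problem about a single rule. Each class $i$ has an increasing cost function $\kappa_i$, with values in $[0,\infty]$, and a decreasing gain function $\gamma_i$, with values in $[0,\infty)$. Both are defined on the subsets of $E-i$. Let

$$K(\pi)=\sum_i\kappa_i(P_i(\pi)),\qquad G(\pi)=\sum_i\gamma_i(P_i(\pi)).$$

We want a large gain at a cost not far above a given budget $B>0$.

Fix an integer $1\le r\le n$, and let $m=\lceil n/r\rceil$. Place the classes in an array with $r$ rows and $m$ columns, possibly leaving cells empty. The algorithm guesses one cost ceiling for each row, and then maximizes exactly the gain of one column.

The guessed ceilings play the role of the covering families in [4], and optimizing over a small set of classes follows [1]. We combine the two by building the list from the bottom, as Lawler [11] does, with a recursion over subsets as in Held and Karp [7].

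Given ceilings $\tau_i$, call a rule *permitted* if $\kappa_i(P_i(\pi))\le\tau_i$ for all $i$. If $S$ is the set of classes not yet placed, we may *drop* $i\in S$, that is, place it last among $S$, when $\kappa_i(S-i)\le\tau_i$. Permitted rules correspond to sequences of drops from $E$ to $\emptyset$. A class that can be dropped from $S$ can also be dropped from any subset of $S$ that contains it.

**The Ceiling Algorithm**

**Step 1. (*Ceilings*)** Carry out Steps 2 and 3 for every column $F$ and every nonnegative integer vector $(t_1,\dots,t_r)$ with $\sum_jt_j<2r$. The classes in row $j$ receive the ceiling $t_jB/r$.

**Step 2. (*Clearing*)** Let $\mathrm{cl}(S)$ be the result of dropping classes outside $F$ from $S$, in any order, until no more can be dropped. Set $S(F)=\mathrm{cl}(E)$ and $V(F)=0$.

**Step 3. (*Recursion*)** Go through the proper subsets $X$ of $F$ in decreasing order of size.

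- Call $i\in F-X$ a candidate if $S(X+i)$ is defined and $i$ can be dropped from it.
- If there is a candidate, choose one that maximizes $V(X+i)+\gamma_i(S(X+i)-i)$. Let $V(X)$ be this maximum, and set $S(X)=\mathrm{cl}(S(X+i)-i)$.

If $S(\emptyset)$ is defined and empty, record the rule given by the drops that led to it.

**Step 4. (*Selection*)** Return a recorded rule of largest gain $G$, if there is one.

**Lemma 8.** Suppose $S(X)$ is defined, and $R$ is any set obtained from $E$ by drops with $R\cap F=X$. Then $S(X)\subseteq R$.

**Proof.** Otherwise, let $i$ be the first member of $S(X)$ dropped on the way to $R$. The set from which it is dropped contains $S(X)$, so $i$ can be dropped from $S(X)$. Since $i\notin R$ and $S(X)\cap F=X\subseteq R$, we have $i\notin F$. This contradicts the clearing of $S(X)$. $\Box$

**Theorem 9.** If a rule $\sigma$ has $K(\sigma)\le B$, then the ceiling algorithm returns a rule $\pi$ with

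$$K(\pi)<2mB,\qquad G(\pi)\ge G(\sigma)/m.$$

**Proof.** Every recorded rule is permitted for its ceilings, so its cost is at most $m\sum_jt_jB/r<2mB$.

Let $M_j$ be the largest cost of a class in row $j$ under $\sigma$, or $0$ if the row is empty. Put $t_j=\lceil rM_j/B\rceil$. Since $\sum_jM_j\le B$, we have $\sum_jt_j<2r$, and $\sigma$ is permitted for these ceilings. Choose a column $F$ whose classes gain at least $G(\sigma)/m$ in total under $\sigma$.

Follow the drops of $\sigma$. We claim that whenever $X$ is the part of $F$ still unplaced, $S(X)$ is defined and $V(X)$ is at least the gain of $F-X$ under $\sigma$. This holds for $X=F$. Suppose it holds for $X$, and the next member of $F$ to be dropped is $i$, from the set $R$. By Lemma 8, $i\in S(X)\subseteq R$. So $i$ is a candidate for $X-i$, and $\gamma_i(S(X)-i)\ge\gamma_i(R-i)$. This proves the claim for $X-i$.

Thus $S(\emptyset)$ is defined, and it is empty by Lemma 8 with $R=\emptyset$. The recorded rule has gain at least $V(\emptyset)\ge G(\sigma)/m$. $\Box$

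### 4.1 The Complexity of the Ceiling Algorithm

Step 1 considers $\binom{3r-1}{r}\le8^r$ vectors and $m$ columns. For each pair there are at most $2^r$ sets $X$, and each takes $O(n^2)$ evaluations. The total is $O(16^rn^3)$ evaluations of costs and gains.

### 4.2 Connections to the Scheduling Problem

**Theorem 10.** Let $1\le r\le n$ and $m=\lceil n/r\rceil$. The following deterministic algorithms exist.

(i) For one delay law, any number of throughput laws, and a rational input $\epsilon\ge0$: a $(1+\epsilon,\beta)$-algorithm with $\beta=\min\{\epsilon,m\}/(12m^2)$.

(ii) For any number of delay laws: a $2m$-algorithm.

(iii) For $k$ throughput laws: a $(1/k)$-algorithm.

The running time is $16^r$ times a polynomial in (i) and (ii), and polynomial in (iii).

**Proof.** Index the positive delay limits by $j$ and the positive throughput limits by $i$; each index specifies a class and a law. Put $p_j(\pi)=y_j^\pi/e_j$ and $q_i(\pi)=x_i^\pi/d_i$. Call a rule *eligible* if it meets every delay limit that equals zero. A feasible policy uses only eligible rules.

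(i) By Theorem 1, find a policy $\mu_0$ that meets the delay limits, or report infeasibility. If no throughput limit is positive, return $\mu_0$. Otherwise let $\eta=1/(12m^2)$, and consider the system

$$u,u_0,w\ge0,\qquad \sum_iw_i=1,\qquad u_0+\sum_ju_j\le\eta, \tag{4}$$

$$w\cdot q(\pi)\le u\cdot p(\pi)+mu_0\qquad\text{for all eligible }\pi. \tag{5}$$

Given a point satisfying (4), let $G(\pi)=w\cdot q(\pi)$. Let $K(\pi)=u\cdot p(\pi)/\eta$ if $\pi$ is eligible, and $K(\pi)=\infty$ otherwise. Collecting terms by class puts these in the form required by Theorem 9, with a class incurring infinite cost when it violates a zero limit.

Suppose the instance has a feasible policy. Under it, the mean of $K$ is at most $1$ and the mean of $G$ is at least $1$. So some rule $\sigma$ satisfies $2G(\sigma)\ge K(\sigma)+1$. Let $B$ be the least of $1,2,4,\dots$ with $B\ge K(\sigma)$. Then $G(\sigma)>B/4$. With this budget, Theorem 9 gives an eligible rule $\pi$ such that

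$$u\cdot p(\pi)+mu_0\le\eta(2mB+m)\le\frac{B}{4m}<w\cdot q(\pi).$$

Every finite value of $K$ is at most $2^{2L}$. Trying $O(L)$ budgets therefore finds a violated inequality in (5). If none is found, we may correctly report infeasibility.

Unless this happens, Theorem 2 yields a polynomial list $\mathcal R$ of eligible rules for which (4) and (5) already have no solution. Solve the linear program

$$\max\Big\{\nu:\ \sum_{\pi\in\mathcal R}\zeta_\pi q_i(\pi)\ge\nu\ \ \forall i,\quad \sum_{\pi\in\mathcal R}\zeta_\pi p_j(\pi)\le1\ \ \forall j,\quad m\sum_{\pi\in\mathcal R}\zeta_\pi\le1,\quad\zeta\ge0\Big\}.$$

Its dual minimizes $u_0+\sum_ju_j$ subject to nonnegativity, $\sum_iw_i=1$, and (5) for $\pi\in\mathcal R$. So the optimal value exceeds $\eta$.

Let $\epsilon'=\min\{\epsilon,m\}$. Use each $\pi\in\mathcal R$ with probability $\epsilon'\zeta_\pi$; these probabilities sum to at most $1$. Use $\mu_0$ otherwise. Each constrained delay is then at most $(1+\epsilon')$ times its limit, and each constrained throughput is at least $\epsilon'\eta$ times its limit.

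(ii) If no limit is positive, one run of the ceiling algorithm with costs $0$ and $\infty$ suffices. Otherwise replace (4) and (5) by

$$u\ge0,\qquad\sum_ju_j=1,\qquad u\cdot p(\pi)\ge2m\quad\text{for all eligible }\pi.$$

If the instance is feasible, then for every such $u$ some eligible rule has $u\cdot p\le1$. Theorem 9, with $B=1$ and zero gains, then finds a violated inequality. As before, we either report infeasibility or obtain a polynomial list of rules for which the system has no solution. By the minimax theorem, some mixture of these rules has every mean $p_j$ below $2m$, and a linear program finds it.

(iii) Solve each law separately by Theorem 1, reporting infeasibility if any of them fails. Mix the $k$ policies with equal weights. $\Box$

Since $m\le2n/r$, parts (i) and (ii) match the factors in Theorems 5 and 6 up to constants. Taking $r=\lceil\log_2n\rceil$ makes them polynomial. In the other direction, for fixed $a$ and large $n$, those theorems apply to any algorithm with at most $n^a$ evaluations, by taking $r=\lceil(a+1)\log_2n\rceil+2$. This gives the orders stated in §1. Part (iii) matches Theorem 7.

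## 5 Side Constraints without Randomization

We now return to a single throughput law, and ask for one rule in place of the randomized policy of [14]:

$$\max\Big\{\sum_ic_ix_i^\pi:\ \pi\text{ a rule with }x^\pi\ge d\Big\},\qquad c\ge0. \tag{6}$$

The optimum is the same if we allow randomization but require every rule used to meet the side constraints.

**Theorem 11.** Let $n>8r$. If (6) is feasible, a feasible rule with at least $1/\lceil n/r\rceil$ of the optimal value can be found with $O(16^rn^3)$ evaluations. If $\beta>6r/n$, finding a feasible rule with at least $\beta$ times the optimal value, with probability $2/3$, takes at least $2^r/3-n$ evaluations in the worst case. The lower bound holds with only two positive limits.

**Proof.** For the first claim, apply Theorem 9 with $\gamma_i(S)=c_if(i\mid S)$. Take $\kappa_i(S)=0$ if $f(i\mid S)\ge d_i$, and $\kappa_i(S)=\infty$ otherwise.

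For the second, use $A$, $z$ and the light sets of §3.1, and choose a class $v\notin A+z$. Let $g$ be the throughput law that completes $\mathbf 1[z\in S]\cdot\mathbf 1[S\cap A\text{ is light}]$, with $Z=\{z\}$. Put $\delta=1/(2n^3)$, so that $\delta g(E)\le1$. Define the throughput law

$$f(S)=\min\{N,\ |S\cap A|+N\cdot\mathbf 1[v\in S]\}+(N+2)\,\mathbf 1[S\cap\{v,z\}\ne\emptyset]+\delta g(S).$$

Let $c$ be the indicator of $A$, and impose $x_v\ge N+2$ and $x_z\ge\delta$.

The first constraint holds exactly when $v$ is ahead of $z$, since otherwise $x_v\le N+1$. Given this, the second holds exactly when $P_z(\pi)\cap A$ is light. The objective equals the number of classes of $A$ ahead of $v$, plus a quantity in $[0,1]$.

In the plain version, the optimum is therefore at most $r$. In the planted version, listing a half, then $v$, then $z$ gives at least $N/2$, and $\beta N/2>r$.

With $n$ more evaluations, test whether the returned rule is feasible and has value above $r$. The test never succeeds in the plain version, and succeeds with probability at least $2/3$ in the planted one. Each evaluation differs with probability at most $2\cdot2^{-r}$. Lemma 4 gives $(Q+n)2^{1-r}\ge2/3$, which is the claim. $\Box$

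## 6 The M/M/1 Queue

The difficulty of combining the two kinds of limits is not confined to oracles. Consider a preemptive-priority M/M/1 queue in which every class has service rate $1$ and class $i$ has arrival rate $\lambda_i$, with $\lambda(E)<1$. A set of classes at the top of the list forms an M/M/1 queue by itself. Hence the mean numbers in system at normal load, and the throughputs when all arrival rates double, obey the laws

$$b(S)=\frac{\lambda(S)}{1-\lambda(S)},\qquad f(S)=\min\{1,2\lambda(S)\}.$$

By Little's law, a limit on a mean number in system is a limit on a mean delay.

**Theorem 12.** For these two laws, with rational data in binary, it is NP-hard to decide whether one randomized priority rule meets the side constraints. This holds with a single throughput limit, and with a common mean-delay limit for all the other classes.

**Proof.** We reduce from PARTITION [10], using one class to split the list, as is customary for deadlines in machine scheduling [12]. Let $a_1,\dots,a_{n-1}$ be positive integers with sum $2M$. Add a class $z$ with $a_z=1$, and set $\lambda_i=a_i/(2M+2)$. Then

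$$b(S)=\varphi(a(S)),\quad\text{where }\varphi(t)=\frac{t}{2M+2-t};\qquad f(S)=\min\Big\{1,\frac{a(S)}{M+1}\Big\}.$$

Impose $x_z\ge1/(M+1)$, and $y_i\le a_i\Delta$ for $i\ne z$, where

$$\Delta=\frac{\varphi(M)+\varphi(2M+1)-\varphi(M+1)}{2M}.$$

Suppose a policy is feasible, and let $T=a(P_z(\pi))$. Every rule has $x_z^\pi\le1/(M+1)$, with equality exactly when $T\le M$. So $T\le M$ almost surely. Summing the delay limits, and using $y(E)=\varphi(2M+1)$, gives

$$\mathbb E[\varphi(T+1)-\varphi(T)]\ge\varphi(M+1)-\varphi(M).$$

Since $\varphi$ is strictly convex, $T=M$ almost surely. Hence a partition exists.

Conversely, let $H,H'$ be a partition with $a(H)=a(H')=M$. Every rule that lists $H$, $z$, $H'$ meets the throughput limit. By convexity, $a(S)\varphi(M)/M\ge\varphi(a(S))$ for $S\subseteq H$, with equality at $H$. By Theorem 1, some random order of $H$ therefore gives $y_i=a_i\varphi(M)/M$ on $H$. The same argument, applied to the law $\varphi(M+1+a(S))-\varphi(M+1)$ on $H'$, gives

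$$y_i=a_i\,\frac{\varphi(2M+1)-\varphi(M+1)}{M},\qquad i\in H'.$$

Exchanging the roles of $H$ and $H'$ with probability $1/2$ yields $y_i=a_i\Delta$ for every $i\ne z$. $\Box$

**Remark 2.** Theorem 12 establishes weak NP-hardness of exact feasibility only. The approximation bounds of §3 concern general laws, and they leave open how well the two kinds of limits can be approximated for this particular queue.
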